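# Randomized memory for repeated forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent model often reads a prompt once and then supplies many sampled continuations from one stored state. We ask how large that state must be if $R$ continuations are to look like independent draws from the true conditional law, up to total variation $\varepsilon$. For almost every hidden Markov source, with random updates allowed, the answer is of order $\log R+\log\log(1/\varepsilon)$ bits, whatever the length of the continuations. For one continuation and $m$ hidden states, the optimal number of memory states has exact order $\log^{m-1}(1/\varepsilon)$. Deterministic updates need a power of $1/\varepsilon$, so this case settles a question of Feng and Meng. The exponent is the dimension of the simplex, even when the beliefs fill only a thin Cantor set. The covering numbers of that set enter once $R$ exceeds $\log(1/\varepsilon)$, and for two hidden states we determine the long-run cost throughout, up to constant factors. The construction stores counts of biased coins and renews them by a subcritical branching rule. The converse turns an observer into a low-rank approximation of a Cauchy kernel.

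## 1. Introduction

A prompt is often read once and continued many times. Majority voting, best-of-$R$ selection and Monte Carlo forecasting all draw several continuations from one summary of the past and treat them as independent. This paper asks how the size of that summary must grow with the number of continuations it has to supply.

A hidden Markov source shows why the answer is not obvious. One draw of the hidden state from the posterior takes a bounded number of bits and starts one perfect continuation. The draw cannot be used twice, because two continuations started from it are correlated. In general it cannot be kept current either, because a random update acts linearly on the law of the stored state, whereas Bayes' rule divides by a normalizing constant. A rounded posterior avoids both difficulties with $O(\log(R/\varepsilon))$ bits. We show that the best memory combines the two devices. A coarsely rounded posterior pays for the number of continuations, and a few random draws pay for the accuracy.

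### 1.1. Main results

Fix a known hidden Markov model with $m\ge2$ hidden states and positive transitions. For $R$ continuations and tolerance $\varepsilon\le1/e$, put
$$
d=m-1,\qquad N=\log\frac1\varepsilon,\qquad \rho=\min\Bigl\{1,\sqrt{N/R}\Bigr\}.
\tag{1.1}
$$
Every such model has a randomized observer with $O\bigl((N(N+R))^{d/2}\bigr)$ states that is accurate after every history (Theorem 3.1).

The lower bounds hold for *regular* models, defined by an explicit condition in Section 2.1. Almost every model with at least two output symbols is regular, and so is every nondegenerate positive two-state model. For a regular model and $R\le N$, the optimal number of states is
$$
\Theta\bigl(\log^{m-1}(1/\varepsilon)\bigr)
$$
(Theorem 4.1 and Corollary 4.2). The first $\log(1/\varepsilon)$ continuations therefore cost only a bounded number of bits more than the first one.

For larger $R$, let $X$ be the attractor of the filter and $\mathcal N(X,\rho)$ its covering number. The optimal state count for long histories satisfies
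$$
c\,\mathcal N(X,\rho)\Bigl(1+\frac N\ell\Bigr)^{d}\le K_\infty(R,\varepsilon)\le C\,\mathcal N(X,\rho)\,N^{d},
\qquad
\ell=\begin{cases}1,&m=2,\\ \log(e/\rho),&m\ge3,\end{cases}
\tag{1.2}
$$
uniformly in $R$ and small $\varepsilon$ (Theorem 4.4). For two hidden states the bounds match up to constants. For every $m$ they give a memory of $\Theta(\log R+\log\log(1/\varepsilon))$ bits (Corollary 4.5).

### 1.2. Relation to previous work

Feng and Meng [1] study observers with deterministic updates. For nondegenerate positive two-state models they prove that event queries and private-state generation each cost $\Theta(\log(1/\varepsilon))$ bits. They ask whether random updates change these laws when the forecast is averaged over the observer's randomness [1, Section 6.4]. The case $R=1$ answers that question. We have not found the dependence on $R$ considered for recursive observers. Starting a generator from a posterior draw is due to Löhr and Ay [2]. Randomization is known to save memory in hypothesis testing [3]. It does not improve the limiting predictability of individual sequences [4], a quantity in which the number of states has already been sent to infinity.

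Two static problems are close to ours. Hayashi and Tan [5] show that reproducing the law of $R$ independent samples from a smooth $d$-parameter family costs $\frac d2\log_2R$ bits to leading order. Their parameter set has positive volume and their encoder acts once. Ma, Wu and Yang [6] determine how many components are needed to approximate a Gaussian mixture with means in $[-M,M]$, using local moment matching and moment matrices. Their order $M\sqrt{\log(1/\varepsilon)}$ in the wide regime is the analogue of (1.2) when $X$ is an interval and $M=\sqrt R$. Here the parameter moves with every symbol, the machine never has access to it, and it may range over a fractal.

The standard bound on the bias of a filter with $n$ particles is $O(1/n)$ [7], which again leads to order $\log(1/\varepsilon)$ bits. Our construction uses Bernoulli factories [8, 9] and the Poisson device for exponential acceptance probabilities [10, 11]. Such factories have been used in particle filters to resample with intractable weights [12]. We use them to let a fixed stock of coins reproduce itself indefinitely.

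The converse starts from the rank bound for stochastic automata [13] and the harmonic-mean identity for marginal likelihoods [14]. Its analytic part uses Rugh's complex cone [15] and Siu's theorem [16], with an iteration modelled on doubling-index arguments for propagation of smallness [17]. Attractors contained in analytic or algebraic sets are studied in [18].

Section 2 defines the task. Section 3 gives the construction and Section 4 the lower bounds. Section 5 discusses their scope. All proofs are in the appendices.

## 2. Sources, observers, and loss

### 2.1. Beliefs and their attractor

Let $P$ be a strictly positive $m\times m$ transition matrix with smallest entry $p$. Hidden state $i$ emits the symbol $y$ of a finite alphabet $\mathcal A$ with probability $g_i(y)$. For a word $w=w_1\cdots w_k$, put
$$
D_y=\operatorname{diag}(g_i(y)),\qquad A_y=D_yP,\qquad A_w=A_{w_1}\cdots A_{w_k},\qquad \Psi_w(u)=\frac{uA_w}{uA_w\mathbf 1}.
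$$
Fix an initial belief $u_0$ in the simplex $\Delta$. After a history $h$, the next hidden state has law $u_h=\Psi_h(u_0)$. Write $\mathsf P_u$ for the law of the entire future when the next hidden state has law $u$.

Throughout, $\|\cdot\|$ denotes the $\ell^1$ norm of a vector, the induced norm of a matrix, or the total variation norm of a signed measure. Constants $c,C,\varepsilon_0>0$ depend only on the model and may change between occurrences. Birkhoff's contraction inequality gives $\kappa\in(0,1)$ with
$$
\operatorname{diam}\Psi_w(\Delta)\le C\kappa^{|w|},
\tag{2.1}
$$
where undefined updates are omitted; see [1, Section 3.2 and Appendix A.1].

Let $\mathcal B$ be the set of beliefs after nonempty histories of positive probability. When the emissions are positive, define the attractor
$$
X=\bigcap_{k\ge1}\ \bigcup_{|w|=k}\Psi_w(\Delta).
$$
It is compact and satisfies $X=\bigcup_y\Psi_y(X)$. Points of $\mathcal B$ and $X$ have all coordinates at least $p$. For $S\subset\Delta$, let $\mathcal N(S,r)$ be the least number of closed $r$-balls centered in $S$ that cover $S$. A volume comparison gives $\mathcal N(S,r/2)\le C\mathcal N(S,r)$.

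Call the model **regular** if $P$ is invertible, all emission probabilities are positive, and there is no nonzero $k\in\mathbb Z^m$ with $\sum_ik_i=0$ for which
$$
\prod_{i=1}^m g_i(y)^{k_i}\quad\text{is the same for every }y.
$$
If $|\mathcal A|\ge2$, this excludes countably many null sets of parameters. For a positive two-state model, it says exactly that the transition rows differ and the emission laws differ.

### 2.2. Randomized observers

An observer has $K$ states and starts from a fixed one. On reading $y$ at time $t+1$, it moves according to a stochastic matrix $M_{t,y}$, using fresh randomness. The law $\pi_h$ of its state after a history of length $t$ thus obeys
$$
\pi_{hy}=\pi_hM_{t,y}.
\tag{2.2}
$$
When forecasts are requested in state $z$, a decoder draws $R$ infinite continuations from a joint law $Q_{t,z}$. We require
$$
\Bigl\|\sum_z\pi_h(z)Q_{t,z}-\mathsf P_{u_h}^{\otimes R}\Bigr\|\le\varepsilon.
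\tag{2.3}
$$
As in [1], the clock, the description of the machine and temporary computation are free. Past random choices are available only through the state.

Let $K(R,\varepsilon)$ be the least state count for which (2.3) holds after every history of positive probability. Let $K_\infty(R,\varepsilon)\le K(R,\varepsilon)$ be the least count for which it holds after all sufficiently long ones. Table 1 collects the costs.

*Table 1. State counts for a fixed regular model and small $\varepsilon$.*

| Task | Number of states |
|---|---|
| One continuation, deterministic updates | $\varepsilon^{-\Theta(1)}$ |
| $R\le N$ continuations, random updates | $\Theta(N^{m-1})$ |
| $R\ge N$, two hidden states, long histories | $\Theta\bigl(N\,\mathcal N(X,\sqrt{N/R})\bigr)$ |
| Fixed $\varepsilon$, $R\to\infty$, long histories | $\Theta_\varepsilon\bigl(\mathcal N(X,R^{-1/2})\bigr)$ |
| Two continuations, i.i.d. given the state | $\varepsilon^{-\Theta(1)}$ |

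## 3. Finite memory from renewable coins

The construction needs only positive transitions. It allows a singular $P$ and zero emission probabilities.

**Theorem 3.1 (Randomized recursive sampling).** *For all $R\ge1$ and $0<\varepsilon\le1/e$,*
$$
K(R,\varepsilon)\le C\,N^d\,\mathcal N(\mathcal B,\rho)\le C\bigl(N(N+R)\bigr)^{d/2}.
$$
*The observer is time-homogeneous. Its decoder draws $R$ hidden states whose joint law is within $\varepsilon$ of $u_h^{\otimes R}$, and runs the hidden chain from each. If the emissions are positive, then also*
$$
K_\infty(R,\varepsilon)\le C\,N^d\,\mathcal N(X,\rho).
$$

The observer keeps a center within $O(\rho)$ of the true belief. The rescaled rounding error $\xi\in[-1,1]^d$ is never stored. It is the mean of $d$ piles of $n=O(N)$ random signs, and only the number of plus signs in each pile is kept.

A block of observations replaces $\xi$ by an analytic function $f(\xi)$. A sign with mean $f_i(\xi)$ is made by choosing a random term of the power series and multiplying the corresponding old signs. Because the filter contracts, a new sign uses much less than one old sign on average. The piles can therefore be renewed in full, except with probability $e^{-cn}$, and the damage from a failure dies out like a subcritical branching process.

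At a request, a bounded expected number of signs yields about $\rho^{-2}$ exact draws from the belief. The piles then suffice for $N\rho^{-2}\ge R$ continuations. Appendix A gives the proof.

## 4. The memory cost of repeated forecasts

In this section the model is regular and $\varepsilon\le\varepsilon_0$.

### 4.1. One continuation

The first converse uses only the linearity of (2.2), and it allows the error to be averaged over histories.

**Theorem 4.1 (Linear converse).** *Let $\pi_h\in\mathbb R^K$ follow (2.2) from a fixed vector, with arbitrary real matrices $M_{t,y}$. Let $q_h\in\mathbb R^{\mathcal A^d}$ be a linear function of $\pi_h$, which may depend on $|h|$. If*
$$
\limsup_{t\to\infty}\ \mathbb E\,\bigl\|q_{Y_{1:t}}-\mathcal L(Y_{t+1:t+d}\mid Y_{1:t})\bigr\|\le\varepsilon,
$$
*then $K\ge cN^d$.*

**Corollary 4.2 (Optimal order of randomized memory).** *Uniformly for $1\le R\le N$, both $K(R,\varepsilon)$ and $K_\infty(R,\varepsilon)$ are $\Theta(N^d)$. The same order is optimal for event queries with decoders $G_{t,B}$ under the criterion*
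$$
e^{-\varepsilon}\,\mathsf P_{u_h}(B)\le\sum_z\pi_h(z)G_{t,B}(z)\le e^{\varepsilon}\,\mathsf P_{u_h}(B)
\quad\text{for all histories }h\text{ and future events }B.
\tag{4.1}
$$
*It is also optimal for a generator whose output law satisfies (4.1), with its private simulation states counted. In each case the optimal memory is*
$$
(m-1)\log_2\log(1/\varepsilon)+O(1)\quad\text{bits.}
$$

The proof exploits the division in Bayes' rule. Since
$$
\Psi_w(u)\,A_w^{-1}\mathbf 1=\frac1{uA_w\mathbf 1},
\tag{4.2}
$$
an observer that remains accurate after reading $w$ must already hold the right side as a linear function of its state law. Letting $w$ vary gives an approximation of rank $K$ to the Cauchy kernel $1/(x\cdot v)$. The Taylor coefficients of this kernel contain every monomial in $x$, and those of degree up to $cN$ are visible at accuracy $\varepsilon$. There are order $N^d$ of them. Appendix C.1 gives the details.

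### 4.2. Geometry of the attractor

The kernel is controlled only for $x\in X$ and $v\in X^*$, where $X^*$ is the attractor defined by the transposed matrices $A_y^\top$. Both sets can have dimension far below $d$. The next result shows that they nevertheless control analytic functions as an open set would. Put
$$
\mathbb H=\{z\in\mathbb C^m:z\mathbf 1=1\},\qquad
\Omega=\{z\in\mathbb H:\operatorname{Re}(z_i\bar z_j)>0\text{ for all }i,j\}.
$$
The open set $\Omega$ contains the positive simplex.

**Proposition 4.3 (Propagation of smallness).** *Let $S$ be $X$ or $X^*$, and let $\Gamma\subset\Omega$ be compact. There is $\gamma>0$ such that every holomorphic $f$ with $|f|\le1$ on $\Omega$ satisfies*
$$
\max_\Gamma|f|\le\bigl(\max_S|f|\bigr)^{\gamma}.
$$

For $d=1$ this is the classical two-constants estimate for a set of positive capacity. For $d\ge2$, size alone gives no such estimate, since a large set can lie in the zero set of $f$. Regularity rules this out, and invariance under the filter makes the exclusion quantitative (Appendix B).

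### 4.3. Many continuations

**Theorem 4.4 (Memory for repeated forecasts).** *The bounds (1.2) hold for all $R\ge1$ and $0<\varepsilon\le\varepsilon_0$. In particular, for two hidden states,*
$$
K_\infty(R,\varepsilon)=\Theta\bigl(N\,\mathcal N(X,\rho)\bigr).
$$

**Corollary 4.5 (Bit law).** *Uniformly in $R\ge1$ and $0<\varepsilon\le\varepsilon_0$, both $\log_2K(R,\varepsilon)$ and $\log_2K_\infty(R,\varepsilon)$ are $\Theta(\log R+\log\log(1/\varepsilon))$.*

From $R$ continuations one can locate the belief to within $O(\rho)$, with failure probability $\varepsilon$. Well-separated cells of that size therefore make separate demands on the memory. Inside each cell, the joint law of the continuations determines the moments of the rescaled belief up to degree $cN/\ell$. The two counts multiply (Appendix C.2).

For the two-regime alarm model of [1], with flip probability $1/5$ and emission noise $1/10$, the two filter maps are contractions with disjoint images. Its attractor is a Cantor set with $\mathcal N(X,r)=\Theta(r^{-s})$, where $s\in(0,1)$ is its dimension [19, Chapters 4 and 5]. Hence
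$$
K_\infty(R,\varepsilon)=\begin{cases}\Theta(N),&R\le N,\\ \Theta\bigl(R^{s/2}N^{1-s/2}\bigr),&R\ge N.\end{cases}
$$

## 5. Discussion

### 5.1. The role of joint decoding

The decoder in Theorem 3.1 never spends a sign twice. A common alternative is to copy the stored state and run the same sampler independently on each copy. That procedure loses the exponential saving already at $R=2$.

**Proposition 5.1 (Copied and deterministic states).** *Suppose the model is regular and a $K$-state observer satisfies (2.3) after all sufficiently long histories. If $R\ge2$ and $Q_{t,z}=q_{t,z}^{\otimes R}$ for all $t,z$, then $K\ge c\,\mathcal N(X,\sqrt\varepsilon)$. If the updates are deterministic, then $K\ge c\,\mathcal N(X,\varepsilon)$ for every $R\ge1$. Both cases require $\Omega(\log(1/\varepsilon))$ bits.*

For fixed $R$, the rounded filter of [1, Theorem 3.1] attains this order in both cases.

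### 5.2. Linear recurrent models

Equation (2.2) also describes a linear recurrent layer whose transition matrix depends on the current token. With a linear readout, such a layer needs dimension $\Theta(\log^{m-1}(1/\varepsilon))$ to forecast the next $m-1$ symbols of a regular source, even in exact arithmetic. Theorem 3.1 attains this order with stochastic matrices, so negative weights save at most a constant factor. With a normalizing readout, the unnormalized filter is exact in dimension $m$. The growth in $\varepsilon$ is thus the cost of the division in Bayes' rule.

### 5.3. Open questions

For $m\ge3$, the two sides of (1.2) can differ by a factor of order $\log^d(e/\rho)$. This reflects the possibility that small pieces of $X$ are nearly flat, and we have not determined the true correction. For $R>N$, our upper bound at every time uses $\mathcal B$ while the lower bound uses $X$, so the exact cost of the initial transient is also open.

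Some hypothesis such as regularity is needed. Suppose each symbol either reveals the hidden state or is erased with a state-independent probability. Then a single posterior draw can be maintained exactly: overwrite it when the state is revealed, and move it by $P$ at every step. We do not know which growth rates occur among the remaining nonregular models.

## 6. Conclusion

Accuracy and reuse have different prices. For a regular hidden Markov source, accuracy $\varepsilon$ costs $(m-1)\log_2\log(1/\varepsilon)+O(1)$ bits, because the fine digits of the belief can be carried by the law of the state. Supplying $R$ independent continuations costs order $\log R$ bits, because the continuations reveal the leading digits and the state itself must contain them. The two regimes meet when $R$ is of order $\log(1/\varepsilon)$.

## Appendix A. Proofs for the construction

For $\xi\in[-1,1]^d$, take $d$ independent piles of $n$ independent signs, with mean $\xi_j$ in pile $j$. Let $\mathsf B_\xi$ be the law on $\{0,\dots,n\}^d$ of their counts of plus signs. Let $W$ be the Wasserstein distance for the $\ell^1$ metric on counts, so that $\|\mu-\nu\|\le2W(\mu,\nu)$. Write $\theta(u)=(\log(u_j/u_m))_{j\le d}$ for the log odds of a positive belief.

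### A.1. Renewing and spending the coins

Call a real power series $f_i(\xi)=\sum_\alpha c_{i\alpha}\xi^\alpha$, $1\le i\le d$, *subcritical* if
$$
\max_i|c_{i0}|\le\frac12,\qquad \sum_i\sum_{\alpha\ne0}2^{|\alpha|}|c_{i\alpha}|\le\frac14.
$$
Such an $f$ maps $[-1,1]^d$ into itself.

**Lemma A.1 (Renewal).** *For subcritical $f$ there is a stochastic matrix $M_f$ on $\{0,\dots,n\}^d$ such that, for every law $\mu$ and every $\xi\in[-1,1]^d$,*
$$
W(\mu M_f,\mathsf B_{f(\xi)})\le\tfrac14W(\mu,\mathsf B_\xi)+dn\,e^{-n/3}.
$$

*Proof.* Given the counts, arrange each old pile in uniformly random order. For each of the $n$ places in new pile $i$, independently choose the instruction $\alpha$ with probability $|c_{i\alpha}|$. With the remaining probability, fill the place with a fresh fair sign. Instruction $\alpha$ takes the next $\alpha_j$ unused signs from each old pile $j$ and returns their product times $\operatorname{sgn}c_{i\alpha}$. Let $T$ be the total number of signs requested. If $T>n$, set all new counts to zero instead. This defines $M_f$.

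Subcriticality gives $\mathbb ET\le n/4$ and $\mathbb E2^T\le e^{n/4}$. Hence $\mathbb P(T>n)\le2^{-n}e^{n/4}\le e^{-n/3}$.

If the old counts have law $\mathsf B_\xi$, the shuffled piles consist of independent signs. Extend them to infinite piles. The instructions then return independent signs with means $f_i(\xi)$, and these are the actual outputs when $T\le n$. Therefore $W(\mathsf B_\xi M_f,\mathsf B_{f(\xi)})\le dn\,e^{-n/3}$.

Now take two count vectors at distance one. Use the same instructions for both, and couple the shuffles to differ in one position, uniformly distributed in its pile and independent of the instructions. That position is used with probability at most $\mathbb ET/n\le1/4$, and it affects only one new sign. Summing along lattice paths gives $W(\mu M_f,\nu M_f)\le W(\mu,\nu)/4$. The triangle inequality completes the proof. ∎

**Lemma A.2 (Sampling).** *Let $\bar u$ be a positive belief, $0<\tau\le1$, $s\ge1$ and $n\ge C_d(R\tau^2+s)$, where $C_d$ depends only on $d$. There is a kernel $G$ from $\{0,\dots,n\}^d$ to $\{1,\dots,m\}^R$ such that*
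$$
\|\mathsf B_\xi G-u^{\otimes R}\|\le2e^{-s}
\quad\text{whenever }\xi\in[-1,1]^d\text{ and }\theta(u)=\theta(\bar u)+\tau\xi.
$$

*Proof.* First suppose the piles are infinite. Split the $R$ draws into at most $R\tau^2+1$ batches, each of some size $B\le\lceil\tau^{-2}\rceil$. For $a\in\{1,\dots,m\}^B$ and $j\le d$, put
$$
V_j(a)=\tau\bigl(\#\{k:a_k=j\}-B\bar u_j\bigr).
$$
Then $u^{\otimes B}(a)$ is proportional to $\bar u^{\otimes B}(a)e^{\xi\cdot V(a)}$.

A trial proposes $a$ with probability proportional to $\bar u^{\otimes B}(a)e^{\|V(a)\|}$. For each $j$, it takes a Poisson number of unused signs from pile $j$, with mean $2|V_j|$. It accepts if, for every $j$, all these signs equal $\operatorname{sgn}V_j$. Given $a$, this has probability $e^{\xi\cdot V-\|V\|}$. An accepted proposal therefore has law $u^{\otimes B}$. Repeating trials until every batch is filled gives the law $u^{\otimes R}$, without knowledge of $\xi$.

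Since $B\tau^2\le2$, Hoeffding's lemma applied to the $2^d$ sums $\sum_j\pm V_j$ gives
$$
\mathbb E_{\bar u^{\otimes B}}\,e^{\lambda\|V\|}\le2^de^{\lambda^2},\qquad\lambda\ge0.
$$
The normalizing constant of the proposal thus lies in $[1,2^de]$. By Jensen's inequality, each trial succeeds with probability at least $2^{-d}/e$. The number $T$ of signs it uses satisfies
$$
\mathbb Ee^T\le\mathbb E_{\bar u^{\otimes B}}\,e^{(2e-1)\|V\|}\le2^de^{25}.
$$
Both bounds hold conditionally on earlier trials. By Chernoff's inequality, $k=O_d(R\tau^2+s)$ trials fill all batches except with probability $e^{-s}/2$. By the same inequality, the first $k$ trials use $O_d(k)$ signs except with probability $e^{-s}/2$.

Define $G$ by shuffling the finite piles, running this procedure, and returning a fixed output if a pile runs out. It agrees with the exact procedure except with probability $e^{-s}$. ∎

### A.2. The filter in local coordinates

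**Lemma A.3.** *There are $C_0\ge1$ and $0<r_0\le1/(4C_0)$ with the following property. Let $\bar u\in\Delta$ have all coordinates at least $p$, let $A_w\neq0$, with $w$ possibly empty, and let $0<r\le r_0$. Then*
$$
\phi(\xi)=\frac{\theta\bigl(\Psi_w(\theta^{-1}(\theta(\bar u)+r\xi))\bigr)-\theta(\Psi_w(\bar u))}{r}
$$
*is given on $[-1,1]^d$ by a real power series with no constant term and $\sum_{i,\alpha}2^{|\alpha|}|c_{i\alpha}|\le C_0\kappa^{|w|}$.*

*Proof.* For complex $\xi$ with all $|\xi_j|\le4$ and small $r_0$, the vector $u=\theta^{-1}(\theta(\bar u)+r\xi)$ is holomorphic in $\xi$ and satisfies $\|u-\bar u\|\le Cr\le p/2$. With $v=A_w\mathbf 1$, this gives $|uv|\ge(p/2)\max_iv_i$. Writing $e_i$ for the vertices of $\Delta$, we have
$$
\Psi_w(u)-\Psi_w(\bar u)=\sum_{i:v_i>0}(u_i-\bar u_i)\,\frac{v_i}{uv}\,\bigl(\Psi_w(e_i)-\Psi_w(\bar u)\bigr).
$$
By (2.1), the right side has norm at most $Cr\kappa^{|w|}$. The coordinates of $\Psi_w(\bar u)$ are at least $p$. For small $r_0$, it follows that $\phi$ is holomorphic and bounded by $C\kappa^{|w|}$ on the polydisc. Cauchy's estimates give $|c_{i\alpha}|\le C\kappa^{|w|}4^{-|\alpha|}$, and summation proves the claim. ∎

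### A.3. Proof of Theorem 3.1

Fix $L$ with $C_0\kappa^L\le1/4$, and put $r=r_0\rho$. Choose $\mathcal C\subset\mathcal B$ so that every $u\in\mathcal B$ has a center $\bar u\in\mathcal C$ with $\|\theta(u)-\theta(\bar u)\|_\infty\le r/2$. Since $\theta$ is Lipschitz on $\mathcal B$, we can take $|\mathcal C|\le C\mathcal N(\mathcal B,\rho)$.

The observer reads blocks of length $L$ and holds the unfinished block in a buffer. During the first block it knows the whole history and samples exactly. Afterwards it also holds a center $\bar u\in\mathcal C$ and a count vector. At a block boundary, put
$$
\xi=\frac{\theta(u_h)-\theta(\bar u)}r.
$$
At time $L$, the observer chooses a center for $u_h$ and draws the counts from $\mathsf B_\xi$. At the end of each later block $w$, it chooses a center $\bar u'$ for $\Psi_w(\bar u)\in\mathcal B$. It then applies $M_f$ to the counts, where
$$
f=\phi+\frac{\theta(\Psi_w(\bar u))-\theta(\bar u')}r
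$$
and $\phi$ comes from Lemma A.3. This series is subcritical and depends only on $(\bar u,w)$, and the new value of $\xi$ is $f(\xi)$. Transitions on impossible words are arbitrary.

The center and $\xi$ are deterministic functions of the history. By induction and Lemma A.1, at every block boundary $\xi\in[-1,1]^d$ and the conditional law $\mu$ of the counts satisfies
$$
W(\mu,\mathsf B_\xi)\le2dn\,e^{-n/3}.
\tag{A.1}
$$

Suppose forecasts are requested when the buffer holds $w$. The decoder applies $M_f$ with the subcritical series $f=\phi/(4C_0)$. Then (A.1) holds with $f(\xi)$ in place of $\xi$, and the current belief has log odds
$$
\theta(\Psi_w(\bar u))+\tau f(\xi),\qquad \tau=4C_0r\le\rho.
$$
Since $R\tau^2\le N$, Lemma A.2 applies with $s=N+2$ and $n=\lceil CN\rceil$. For large $C$, the $R$ hidden states have error at most $4dn\,e^{-n/3}+2e^{-N-2}\le\varepsilon$. Running the hidden chains cannot increase this error.

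The observer has at most $L|\mathcal A|^L\bigl(1+|\mathcal C|(n+1)^d\bigr)$ states. Together with $\mathcal N(\mathcal B,\rho)\le C\rho^{-d}$, this proves the bounds on $K$.

For $K_\infty$, use the observer designed for tolerance $\varepsilon/2$ and an initial belief in $X$. Its set $\mathcal B$ is contained in $X$. By (2.1), the wrong initial belief adds an error of at most $CR\kappa^{|h|}$, which is below $\varepsilon/2$ for long histories. ∎

## Appendix B. Proofs for the attractor

From here on the model is regular. We use two standard facts about plurisubharmonic (psh) functions on a domain in $\mathbb C^d$. The constant $-\infty$ is not counted as psh.

* **Compactness** [20, Theorems 3.2.12 and 3.2.13]. A sequence of psh functions with a common upper bound either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a psh function. In this topology, the maximum over a fixed compact set is upper semicontinuous. By the sub-mean inequality, the supremum over a fixed open set is lower semicontinuous.
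* **Siu's theorem** [16]. Let $\nu(\varphi,x)=\lim_{r\downarrow0}(\sup_{B(x,r)}\varphi)/\log r$ be the Lelong number of a psh function $\varphi$. For each $\eta>0$, the set $\{x:\nu(\varphi,x)\ge\eta\}$ is a proper analytic subset of the domain.

### B.1. The attractor lies in no proper analytic set

Let $E_y=A_y$ if $S=X$, and $E_y=A_y^\top$ if $S=X^*$. Put $F_y(z)=zE_y/(zE_y\mathbf 1)$. Birkhoff's bound (2.1) holds for both families.

For $z\in\overline\Omega$, expanding $|z\mathbf 1|^2=1$ gives $\sum_i|z_i|^2\le1$. Also $\operatorname{Re}z_i=\sum_j\operatorname{Re}(z_i\bar z_j)\ge0$. Thus $\Omega$ is bounded and star-shaped about the uniform vector $o$. For a positive matrix $E$ and $z\in\overline\Omega$,
$$
\operatorname{Re}\bigl((zE)_k\overline{(zE)_l}\bigr)\ge(\min_{i,j}E_{ij})^2\sum_i|z_i|^2>0.
$$
Hence $F_y$ is holomorphic near $\overline\Omega$ and maps $\overline\Omega$ into $\Omega$. It is locally biholomorphic because $E_y$ is invertible.

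**Lemma B.1.** *No nonzero homogeneous polynomial vanishes on $S$, and no proper analytic subset of $\Omega$ contains $S$.*

*Proof.* Let $I_n$ be the space of homogeneous polynomials of degree $n$ that vanish on $S$. The substitution $z\mapsto zE_y$ maps $I_n$ injectively into itself, and therefore onto itself. So $I_n$ is invariant under the group generated by the $E_y$. For both families, this group contains every $D_aD_b^{-1}$. The monomials are joint eigenvectors of these diagonal substitutions. By regularity, distinct monomials of degree $n$ have distinct systems of eigenvalues. Thus $I_n$ is spanned by monomials. No monomial vanishes at a positive vector, so $I_n=0$.

For the second claim, fix $y$. Let $x_0\in S$ and $v_0$ be the left and right Perron vectors of $E_y$. In the chart $\zeta=z/(zv_0)-x_0/(x_0v_0)$, which covers $S$, the map $F_y$ becomes a linear map $T$ with eigenvalues $0<|\lambda_j|<1$. Use Jordan coordinates, and give $\zeta^\alpha$ the weight $\prod_j|\lambda_j|^{\alpha_j}$. Only finitely many monomials have weight above any positive number.

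If a proper analytic set contains $S$, some nonzero holomorphic germ $f$ at $\zeta=0$ vanishes on $S$ near $0$. Let $\omega$ be the largest weight in its Taylor series, and let $q$ be the sum of the terms of that weight. For $\zeta\in S$ we have $f(T^k\zeta)=0$ for all large $k$. Expand $f$ to an order at which the remainder along this orbit is $O((\omega/2)^k)$. The finitely many other terms outside $q$ have smaller weight, so
$$
q(T^k\zeta)=O(\omega_1^k)\quad\text{for some }\omega_1<\omega.
$$
The sequence $q(T^k\zeta)$ satisfies a linear recurrence whose characteristic roots all have modulus $\omega$. Running the recurrence backward from time $k$ gives $|q(\zeta)|\le k^{O(1)}(\omega_1/\omega)^k\to0$. Hence $q$ vanishes on $S$. Its homogenization contradicts the first claim. ∎

### B.2. Proof of Proposition 4.3

For an infinite sequence of symbols, put $G_k=F_{y_1}\circ\dots\circ F_{y_k}$. We need two properties of these maps.

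First, the sets $G_k(\overline\Omega)$ shrink to a point of $S$. Indeed, the $G_k$ are uniformly bounded on $\Omega$ and converge to a constant in $S$ on the real positive simplex. By Montel's theorem and the identity principle, they converge to that constant locally uniformly on $\Omega$. Finally, $G_{k+1}(\overline\Omega)$ lies in the image under $G_k$ of the compact set $\bigcup_yF_y(\overline\Omega)$.

Second, there are $c,\lambda\in(0,1)$ such that
$$
G_k(\Omega)\supset B(x,c\lambda^k)\quad\text{for all }x\in G_k(S).
\tag{B.1}
$$
This follows by iterating $F_y(B(x,r))\supset B(F_y(x),\lambda r)$, which holds for $x\in S$ and $r\le c$ by local invertibility and compactness.

Choose an open set $O$ with compact closure in $\Omega$ that contains $\Gamma$ and every $F_y(\overline\Omega)$. The family
$$
\mathcal K=\{\varphi\text{ psh on }\Omega:\ \varphi\le0,\ \max_{\overline O}\varphi\ge-1\}
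$$
is compact in $L^1_{\rm loc}$.

*One step.* We claim that there is $M>0$ such that every $\varphi\in\mathcal K$ admits a nonempty composition $G$ of the maps $F_y$ with
$$
\sup_{G(O)}\varphi>-M,\qquad \max_{G(\overline\Omega)}\varphi-\sup_{G(O)}\varphi<\frac12.
\tag{B.2}
$$
For fixed $G$ and $M$ these conditions are open in $\varphi$. By compactness, it suffices to find $G$ and $M$ for each $\varphi$ separately.

By Siu's theorem and Lemma B.1, some $x\in S$ has $\nu(\varphi,x)\log(1/\lambda)<1/2$. Choose symbols with $x\in G_k(S)$ for all $k$, and put $a_k=\max_{G_k(\overline\Omega)}\varphi$. By (B.1),
$$
a_k\ge-k\,\nu(\varphi,x)\log(1/\lambda)-o(k).
$$
Hence $a_k-a_{k+1}<1/2$ for some $k\ge1$. Since $G_{k+1}(\overline\Omega)\subset G_k(O)$, the map $G=G_k$ satisfies (B.2) with a finite $M$.

*Iteration.* Given $\varphi\in\mathcal K$ and $G$ from (B.2), the function
$$
\varphi_1=2\Bigl(\varphi\circ G-\max_{G(\overline\Omega)}\varphi\Bigr)
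$$
again belongs to $\mathcal K$, and $\varphi\circ G\ge-M+\varphi_1/2$. Repeating this gives compositions $G^{(j)}$ and functions $\varphi_k\in\mathcal K$ with
$$
\varphi\circ G^{(1)}\circ\dots\circ G^{(k)}\ge-2M+2^{-k}\varphi_k.
$$
The supremum of the left side is at least $-2M-2^{-k}$, and the images of $\Omega$ shrink to a point of $S$. Upper semicontinuity gives $\max_S\varphi\ge-2M$.

If $0<\max_{\overline O}|f|<1$, apply this to $\varphi=\log|f|/\log(1/\max_{\overline O}|f|)$. The proposition follows with $\gamma=1/(2M)$. In the remaining cases $f$ is a constant of modulus zero or one. ∎

### B.3. Moments on a small cell

**Lemma B.2.** *Every homogeneous polynomial $q$ of degree $n$ satisfies $|q(z)|\le(C\|z\|)^n\max_X|q|$ on $\mathbb C^m$.*

*Proof.* Let $\Gamma\subset\Omega$ be a closed polydisc about $o$ in $\mathbb H$, and normalize $\max_\Gamma|q|=1$. Cauchy's estimates and homogeneity give $|q(z)|\le(C\|z\|)^n$. In particular $|q|\le C_1^n$ on $\Omega$, with $C_1\ge1$. Proposition 4.3 applied to $q/C_1^n$ gives $\max_X|q|\ge C_1^{-n/\gamma}$. ∎

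**Lemma B.3 (Moments control weights).** *Let $x\in X$, $0<\rho\le1$ and $n\ge0$, and define $\ell$ by (1.2). There are $J=\binom{n+d}d$ points $x_1,\dots,x_J\in X$ within distance $\rho$ of $x$ such that, for every $a\in\mathbb R^J$,*
$$
\|a\|\le e^{Cn\ell}\max_{|\alpha|\le n}\Bigl|\sum_ia_i\xi_i^\alpha\Bigr|.
$$
*Here $\xi_i$ consists of the first $d$ coordinates of $(x_i-x)/\rho$.*

*Proof.* Starting from one letter, extend a word $w$ to the left while keeping $x\in\Psi_w(X)$. Stop as soon as $\operatorname{diam}\Psi_w(\Delta)\le\rho$. By (2.1), $|w|\le C\log(e/\rho)$. Positivity of the first factor of $A_w$ makes its row sums comparable. Rescale $A_w$ to a matrix $A$ with largest row sum one, so that $c\le zA\mathbf 1\le1$ on $\Delta$. We claim that
$$
\rho\|A^{-1}\|\le e^{C\ell}.
\tag{B.3}
$$
For $m\ge3$ this follows from $\|A^{-1}\|\le C^{|w|}$. For $m=2$, the diameter of $\Psi_w(\Delta)$ is $2|\det A|$ divided by the product of the row sums. One extension of the word reduces $|\det A|$ by at most a constant factor. The stopping rule therefore gives $|\det A|\ge c\rho$, and hence (B.3).

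A polynomial of degree at most $n$ on $\mathbb H$ is the restriction of a homogeneous polynomial $q$ of degree $n$. Suppose $|q|\le1$ on $\Psi_w(X)$. Then $|q(zA)|\le1$ on $X$, so Lemma B.2 gives $|q(z)|\le(C\|zA^{-1}\|)^n$. Since $x\in\Psi_w(X)$, we have $\|xA^{-1}\|\le C$. By (B.3), $|q|\le e^{Cn\ell}$ on the unit polydisc of the local coordinate $\xi$. The coefficients of $q$ in $\xi$ obey the same bound.

In particular, no nonzero polynomial vanishes on $\Psi_w(X)$. Choose $x_1,\dots,x_J$ in this compact set to maximize $|\det(\xi_i^\alpha)_{i,\,|\alpha|\le n}|$, which is then positive. By maximality, the Lagrange polynomials $q_i$ of these points are bounded by one on $\Psi_w(X)$. Expand $a_i=\sum_ja_jq_i(x_j)$ in monomials and sum over $i$. Since $J\le m^n$, the claim follows. ∎

## Appendix C. Proofs of the lower bounds

We first record that $d$ future symbols give an unbiased estimate of the belief. The spaces $V_k=\operatorname{span}\{A_w\mathbf 1:|w|=k\}$ increase, because $\sum_yA_y\mathbf 1=\mathbf 1$. They satisfy $V_{k+1}=\sum_yA_yV_k$, so they are constant from $k=d$ on. Every point of $X^*$ is a limit of the vectors
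$$
v_w=A_w\mathbf 1/\|A_w\mathbf 1\|.
$$
Lemma B.1 therefore forces $V_d=\mathbb R^m$. Expressing the coordinate vectors through the $A_w\mathbf 1$ gives a function $\chi:\mathcal A^d\to\mathbb R^m$ with
$$
\mathbb E_{\mathsf P_u}\,\chi(Y_{1:d})=u\quad\text{for all }u\in\Delta.
\tag{C.1}
$$

### C.1. One continuation

*Proof of Theorem 4.1.* Fix $L\ge1$, and take $t$ so large that the expected error at time $t+2L$ is at most $2\varepsilon$. Compose the decoder at that time with $\chi$. This gives a $K\times m$ matrix $U$ with
$$
\mathbb E\,\|\pi_{Y_{1:t+2L}}U-u_{Y_{1:t+2L}}\|\le C\varepsilon.
$$
For words $h,w$ of length $L$, let $M_w$ be the product of the matrices that read $w$ after time $t+L$, and put
$$
\bar\pi_h=\sum_{|g|=t}\mathbb P(g)\,\pi_{gh},\qquad
\psi_w=\|A_w\mathbf 1\|\,M_wUA_w^{-1}\mathbf 1.
$$
Positive emissions give $\mathbb P(ghw)\ge c^L\mathbb P(g)$. Also $\|A_w^{-1}\|\le C^L$. By (4.2),
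$$
\Bigl|\bar\pi_h\psi_w-\sum_{|g|=t}\frac{\mathbb P(g)}{u_{gh}\cdot v_w}\Bigr|\le C^L\varepsilon.
$$

For $x\in X$, choose $h$ with $x\in\Psi_h(\Delta)$ and put $\pi(x)=\bar\pi_h$. Every $u_{gh}$ is then within $C\kappa^L$ of $x$. For $v\in X^*$, choose $w$ with $\|v_w-v\|\le C\kappa^L$ and put $\psi(v)=\psi_w$. All the denominators are at least $p$. Taking $L$ to be the integer part of a small multiple of $N$ gives
$$
\Bigl|\pi(x)\psi(v)-\frac1{x\cdot v}\Bigr|\le C^L\varepsilon+C\kappa^L\le C\varepsilon^{c},
\qquad x\in X,\ v\in X^*.
\tag{C.2}
$$

Fix $x\in X$ and take the points of Lemma B.3 with $\rho=1$. Suppose $K<J$. Then some $a$ with $\|a\|=1$ has $\sum_ia_i\pi(x_i)=0$. By (C.2), the function
$$
\Phi(v)=\sum_i\frac{a_i}{x_i\cdot v}
$$
has modulus at most $C\varepsilon^c$ on $X^*$. On $\Omega$ we have $\operatorname{Re}(x_i\cdot v)\ge p$, so $\Phi$ is holomorphic and $|p\Phi|\le1$. Proposition 4.3 gives $|\Phi|\le C\varepsilon^{c}$, with a smaller $c$, on a fixed neighborhood of $o$.

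For $\zeta\in\mathbb C^d$, put $\tilde\zeta=(\zeta,0)$ and $v=(1-x\cdot\tilde\zeta)\mathbf 1+\tilde\zeta$. Then $x_i\cdot v=1+\xi_i\cdot\zeta$. Since $\Phi$ is homogeneous of degree $-1$,
$$
\Bigl|\sum_i\frac{a_i}{1+\xi_i\cdot\zeta}\Bigr|\le C\varepsilon^c
$$
on a fixed polydisc about $\zeta=0$. The coefficient of $\zeta^\alpha$ is $\pm\frac{|\alpha|!}{\alpha!}\sum_ia_i\xi_i^\alpha$. Cauchy's estimates and Lemma B.3 now give $1\le C^{n+1}\varepsilon^c$. This is false for $n=\lfloor c'N\rfloor$ when $c'$ and $\varepsilon_0$ are small. For that $n$ we conclude that $K\ge J\ge(n+1)^d/d!\ge cN^d$. ∎

*Proof of Corollary 4.2.* For $R\le N$, Theorem 3.1 gives the upper bound. Theorem 4.1 applied to the first continuation gives the lower bound.

For (4.1), use Theorem 3.1 with $R=1$ and tolerance $p\varepsilon/2$. The drawn hidden state has the exact law at time zero. At later times, each of its probabilities is within a factor $1\pm\varepsilon/2$ of the true one. Since $\mathsf P_u(B)$ is a nonnegative linear function of $u$, (4.1) follows. A generator needs $m$ further states to run the hidden chain. Conversely, (4.1) for words of length $d$ gives the hypothesis of Theorem 4.1 with tolerance $e^\varepsilon-1$. ∎

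### C.2. Many continuations

*Proof of Theorem 4.4.* The upper bound is in Theorem 3.1, and Corollary 4.2 covers $R\le N$. Assume $R>N$, so that $R\rho^2=N$.

Take $t$ so large that (2.3) holds at time $t$ and $R\operatorname{diam}\Psi_h(\Delta)\le\varepsilon$ for all $|h|=t$. For $x\in X$, choose $h$ of length $t$ with $x\in\Psi_h(\Delta)$, and put $\pi(x)=\pi_h$. The output law from $\pi(x)$ is within $2\varepsilon$ of $\mathsf P_x^{\otimes R}$.

*Separating the cells.* Let $\chi_k$ be the estimate (C.1) computed from continuation $k$, and let $\bar\chi$ be the average of the $R$ estimates. By Hoeffding's inequality, there is a constant $\Lambda\ge1$ with
$$
\mathsf P_x^{\otimes R}\bigl(\|\bar\chi-x\|>\Lambda\rho\bigr)\le2m\,e^{-c\Lambda^2N}\le\varepsilon.
$$
Let $\Sigma\subset X$ be a maximal set with pairwise distances greater than $4\Lambda\rho$. Then $|\Sigma|\ge c\,\mathcal N(X,\rho)$. Around each $x\in\Sigma$, take the $J$ points $x_i$ of Lemma B.3, for a degree $n\le N$ to be chosen.

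Suppose $K<|\Sigma|J$. The state laws of these points then satisfy a linear relation with coefficients $a_{x,i}$ of total norm one. Put
$$
\sigma_x=\sum_ia_{x,i}\,\mathsf P_{x_i}^{\otimes R},\qquad\text{so that}\qquad\Bigl\|\sum_{x\in\Sigma}\sigma_x\Bigr\|\le2\varepsilon.
$$
The events $\{\|\bar\chi-x\|\le2\Lambda\rho\}$, $x\in\Sigma$, are disjoint. The measure $|\sigma_x|$ has mass at most $\varepsilon\|a_x\|$ outside its own event. Hence $\sum_x\|\sigma_x\|\le4\varepsilon$. Some cell therefore has $a_x\ne0$ and $\|\sigma_x\|\le4\varepsilon\|a_x\|$. Fix this cell and rescale, to obtain
$$
\sigma=\sum_ia_i\mathsf P_{x_i}^{\otimes R},\qquad\|a\|=1,\qquad\|\sigma\|\le4\varepsilon.
$$
If $n=0$, then $\|\sigma\|=1$, which is a contradiction. Assume $n\ge1$.

*Recovering the moments.* For $\zeta\in\mathbb C^d$ with all $|\zeta_j|\le n/N$, put
$$
\Theta_\zeta=\prod_{k=1}^R\bigl(1+\rho\,\tilde\zeta\cdot(\chi_k-x)\bigr).
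$$
Under $\mathsf P_{x_i}^{\otimes R}$ the factors are independent, and
$$
\mathbb E\,\Theta_\zeta=(1+\rho^2\zeta\cdot\xi_i)^R,\qquad
\mathbb E|\Theta_\zeta|^2\le(1+C\rho^2n/N)^R\le e^{Cn}.
$$
Since $|\sigma|\le\sum_i|a_i|\mathsf P_{x_i}^{\otimes R}$, the Cauchy–Schwarz inequality gives
$$
\Bigl|\sum_ia_i(1+\rho^2\zeta\cdot\xi_i)^R\Bigr|=\Bigl|\int\Theta_\zeta\,d\sigma\Bigr|\le2\sqrt\varepsilon\,e^{Cn}.
$$
For $|\alpha|=k\le n$, the coefficient of $\zeta^\alpha$ in the sum is
$$
\binom Rk\rho^{2k}\,\frac{k!}{\alpha!}\sum_ia_i\xi_i^\alpha,
\qquad\text{and}\qquad\binom Rk\rho^{2k}\ge(N/n)^k.
$$
Cauchy's estimates at radius $n/N$ therefore bound every moment of degree at most $n$ by $2\sqrt\varepsilon\,e^{Cn}$. Lemma B.3 gives $1\le2e^{Cn\ell-N/2}$. This is false for $n=\lfloor c'N/\ell\rfloor$ when $c'$ and $\varepsilon_0$ are small. Hence
$$
K\ge|\Sigma|J\ge c\,\mathcal N(X,\rho)(1+N/\ell)^d.\qquad∎
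$$

*Proof of Corollary 4.5.* By Lemma B.1, $X$ has more than one point. By (2.1), two words $w,w'$ of some common length then have disjoint images $\Psi_w(X)$ and $\Psi_{w'}(X)$. Both maps are bi-Lipschitz on $X$. Their $2^j$ compositions of length $j$ therefore have images separated by at least $c\lambda^j$, for some $\lambda\in(0,1)$. Thus
$$
\mathcal N(X,r)\ge cr^{-s}\quad\text{for }0<r\le1,
\tag{C.3}
$$
with some $s\in(0,1]$. Since $\ell^d\le C\rho^{-s/2}$, Theorems 3.1 and 4.4 give
$$
c\,(N+R)^{s/4}\le c\,\rho^{-s/2}N^d\le K_\infty(R,\varepsilon)\le K(R,\varepsilon)\le C(N+R)^d.
$$
Taking logarithms proves the claim. ∎

### C.3. Copied and deterministic states

*Proof of Proposition 5.1.* Let $\hat u(z)$ be the mean of $\chi_1$ under $Q_{t,z}$. The bounded statistic $(\chi_1-u_h)\cdot(\chi_2-u_h)$ has mean zero under $\mathsf P_{u_h}^{\otimes R}$. If $Q_{t,z}=q_{t,z}^{\otimes R}$, its mean under the observer's output is
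$$
\sum_z\pi_h(z)\,\|\hat u(z)-u_h\|_2^2.
$$
By (2.3) this is at most $C\varepsilon$, so some $\hat u(z)$ lies within $C\sqrt\varepsilon$ of $u_h$. For a deterministic observer, (2.3) and (C.1) directly place $\hat u(z)$ within $C\varepsilon$ of $u_h$, where $z$ is the state reached after $h$.

By (2.1), every point of $X$ is within $C\kappa^t$ of some $u_h$ with $|h|=t$. For large $t$, the set $X$ is therefore covered by $K$ balls, of radius $C\sqrt\varepsilon$ in the first case and $C\varepsilon$ in the second. This gives the two covering bounds, and (C.3) gives the bound in bits. ∎
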